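# On Low-Order Error Covariances in Bayesian Functional Clustering: Sharp Limits and Remedies

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian clustering of densely observed curves needs a correlated error model, and a band of logarithmic width has been proposed as a cheap one. We determine how small such a model can be. We measure a working covariance by its *order*, the largest rank of an off-diagonal block, which covers banded, autoregressive, low-rank and state-space models at once. The errors and cluster means are Matérn processes on $m$ equispaced points of a fixed interval. The error smoothness $\nu$ is not a half-integer, and the mean smoothness is below $\nu+1/2$.

The smallest order at which the Gibbs sampler, at the true state, reproduces the true new-cluster probability is $\{\gamma+o(1)\}(\log m)^2/(4\pi^2)$, with an explicit $\gamma\in(0,1]$. Below this threshold every working covariance inflates that probability by a stretched-exponential factor, and we find the best exponent. For a fixed number of curves, means slightly smoother than the errors, and a simple prior on the kernel hyperparameters, a second threshold of the same form separates an all-singleton posterior from exact recovery. A band plus a sum of exponential-type kernels attains both thresholds.

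**Key words:** Dirichlet process; functional clustering; Matérn kernel; quasiseparable matrix; rational approximation

## 1 Introduction

Bayesian mixtures can report too many clusters because of the partition prior (Miller and Harrison, 2014), a misspecified likelihood (Cai et al., 2021), or high dimension (Chandra et al., 2023). For curves observed at $m$ points, Iwashige et al. (2025) identified ignored error correlation as a cause. They compared the probabilities with which the Gibbs sampler opens a new cluster under a working covariance and under the true one. Their Theorem 1 states that the ratio diverges for independent errors. Their Theorem 2 states that it tends to one when the two covariances are very close in operator norm. Recent methods also build dependence into the errors (Lee et al., 2026; Xian, 2026).

To reach the favourable case cheaply, Iwashige et al. (2025) proposed a band of width about $\log m$. Their Proposition 2 supports this choice using correlations that decay exponentially in the index lag, as on a grid of fixed spacing. On a fixed interval, however, the correlation at any lag $o(m)$ tends to one, and that argument does not apply. One might still hope that another structure of logarithmic size would work, such as a banded precision matrix, a low-rank correction or a state-space model.

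We show that none does when the errors are Matérn with non-half-integer smoothness and the means are less than half a derivative smoother. The size needed is a multiple of $(\log m)^2$, and we find the constant. The lower bound allows nonstationary working covariances of any scale, chosen with full knowledge of the truth. We also show that the obstruction can reach the posterior partition. In a model that learns the two scales and chooses between two kernels for the means, too small an order puts every curve in its own cluster.

The closest results on approximating the error process are upper bounds. Bolin et al. (2024) built Markov approximations of degree $k$ whose covariance function has $L^2$ error $O(e^{-2\pi\sqrt{\beta k}})$, where $\beta$ is the fractional part of $\nu+1/2$. Kassi et al. (2026) gave guarantees and limitations for banding a prior covariance in regression with white noise. Sharp root-exponential constants are known for approximating one function by rational functions (Stahl, 2003) or by exponential sums (*Sharp Gaussian approximation on the line*, 2026). Our competitors are arbitrary matrices with low-rank off-diagonal blocks, and our loss is a likelihood ratio, so these results do not supply the lower bound. As a by-product we obtain the optimal Kullback–Leibler exponent over this class, which does not depend on $\nu$.

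The proofs use several earlier ideas. Franco-Rubio and Cirac (2022) used the rank across one cut to bound approximations of fermionic Gaussian states. Our constant comes from weighting all scales at a cut and then averaging over cuts. The products we estimate go back to Newman (1964), and their square-root node spacing is explained by Trefethen et al. (2021). Lemma S4 is a form of a known bound for Markov functions (see Beckermann et al., 2022).

Section 2 defines the model and the order of a covariance. Section 3 gives the lower bounds, Section 4 gives the matching construction, and Section 5 discusses their scope. The proofs are in the Supplementary Materials.

## 2 Bayesian Functional Clustering with Structured Errors

We observe $n$ curves at $x_j=j/m$, $j=1,\dots,m$. Given a true partition $z^*$, the data are

$$y_i=\theta_{z_i^*}+\varepsilon_i,\qquad \theta_k\sim N(0,C_\theta),\qquad \varepsilon_i\sim N(0,C_y),$$

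with all $\theta_k$ and $\varepsilon_i$ independent. The assumed model replaces $C_y$ by a deterministic positive definite *working covariance* $B=B_m$. Under a Chinese restaurant process with fixed concentration $\alpha>0$, the Gibbs update sends curve $i$ to a new cluster with probability

$$\mathrm{pr}^{\rm new}(B)=\frac{\alpha\,\phi(y_i\mid0,B+C_\theta)}{\alpha\,\phi(y_i\mid0,B+C_\theta)+\sum_kn_{-i,k}\,\phi(y_i\mid\theta_k,B)}.$$

Here $\phi$ is the Gaussian density, and $n_{-i,k}$ counts the other curves in cluster $k$. The criterion of Iwashige et al. (2025) is the ratio

$$\rho_m(B)=\mathrm{pr}^{\rm new}(B)\big/\mathrm{pr}^{\rm new}(C_y).$$

The quasiseparable *order* of a symmetric matrix (Eidelman and Gohberg, 1999) is

$$\operatorname{ord}(B)=\max_{1\le t<m}\operatorname{rank}\,(B_{jk})_{j\le t<k}.$$

The order is subadditive, and the block inversion formula gives $\operatorname{ord}(B^{-1})=\operatorname{ord}(B)$. Independent errors have order zero. The order is at most $r$ for:

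- a covariance of bandwidth $r$;
- a precision matrix of bandwidth $r$;
- a diagonal matrix plus a matrix of rank $r$;
- a linear Gaussian state-space model with an $r$-dimensional state, even with time-varying coefficients.

Matrices of order $r$ have representations that can be factorized in time linear in $m$ and polynomial in $r$.

## 3 Consequences of a Low-Order Error Covariance

All limits are as $m\to\infty$, and "whp" means with probability tending to one. We write $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms.

**Assumption 1 (Matérn kernels).** The matrices $C_y$ and $C_\theta$ come from fixed Matérn kernels of smoothness $\nu>0$ and $\nu_\theta>0$, where $\nu-1/2\notin\mathbb Z$ and $\nu_\theta<\nu+1/2$.

Half-integers must be excluded, because $C_y$ itself then has order at most $\nu+1/2$ (Hartikainen and Särkkä, 2010). The condition on $\nu_\theta$ is the range $\kappa<2\nu+2$ in Proposition 1 of Iwashige et al. (2025), with $\kappa=2\nu_\theta+1$. Put

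$$a=2(\nu_\theta-\nu),\qquad \gamma=\min(1,1-a),\qquad r_m=\frac{(\log m)^2}{4\pi^2}.$$

### 3.1 New-cluster probability

**Assumption 2 (State of the sampler).** The other labels and the cluster means equal their true values. Curve $i$ belongs to true cluster 1, with $n_{-i,1}\ge1$ and $\log(n/n_{-i,1})=o(m^\gamma)$.

This allows fixed $n$. It also allows any growth of $n$ when cluster 1 holds a fixed share of the curves.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix $0<b<1$. If $\operatorname{ord}(B)\le b^2\gamma r_m$, then for every $\eta>0$,*

$$\rho_m(B)\ge\exp\{m^{\gamma(1-b)-\eta}\}\quad\text{whp}.$$

Thus the divergence found for independent errors occurs for every working covariance of order $o(\log^2m)$. The bound holds for every sequence $B_m$, so it is uniform in $B$. It therefore also covers a random $B$ that is independent of $y_i$ and the cluster means.

### 3.2 Posterior partition

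Theorem 1 compares two probabilities that may both be small. We next study the partition itself when the kernel hyperparameters are learned.

**Assumption 3 (Learned hyperparameters).** We have $0<a<1/2$. The sample size and $z^*$ are fixed, and each true cluster has at least two curves. The assumed model has error covariance $\sigma_yB$ and cluster means drawn from $N(0,\sigma_\theta D)$. Its priors are independent: $\sigma_y$ and $\sigma_\theta$ are uniform on $(0,2)$, $D$ is uniform on $\{C_y,C_\theta\}$, and the partition $z$ has any fixed prior with full support.

This is a simplified form of the hierarchical model of Iwashige et al. (2025), which learns both scales and the Matérn kernel of the means. The important feature is that the kernels available for the means include that of the errors.

**Theorem 2.** *Let Assumptions 1 and 3 hold, and fix $0<b<2a$. If $\operatorname{ord}(B)\le b^2r_m$ and $\|B\|\le m^{O(1)}$, then the posterior probability that all $n$ curves are singletons tends to one in probability.*

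The reason is that $B$ alone must explain the difference between two curves in one cluster. A singleton can instead use its own mean to represent its error. Below the threshold, this gain exceeds all the evidence for the true groups.

### 3.3 The underlying lower bound

For a function $f$ on $[-\pi,\pi]$, let $\hat f(h)=(2\pi)^{-1}\int e^{\mathrm ih\omega}f(\omega)\,d\omega$ and $T(f)=(\hat f(j-k))_{j,k\le m}$. Then $C_y=T(g)$ and $C_\theta=T(g_\theta)$, where the spectral densities satisfy

$$g_\theta(\omega)/g(\omega)\asymp(1+m|\omega|)^{-a}.\tag{1}$$

Define $g_\gamma=(1+m|\omega|)^{\gamma-1}g$ and $C_\gamma=T(g_\gamma)$. Propositions 1 and 2 involve only $C_y$, and in them $\gamma$ may be any number in $(0,1]$.

**Proposition 1.** *Let $C_y$ be as in Assumption 1, let $0<b<1$, and let $\operatorname{ord}(B)\le b^2\gamma r_m$. Whenever $C_y^{1/2}(B^{-1}-C_y^{-1})C_\gamma^{1/2}=X_1+X_2$,*

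$$\|X_1\|_{\rm F}^2+\|X_2\|_1\ge m^{\gamma(1-b)-o(1)},$$

*uniformly in $B$, $X_1$ and $X_2$.*

Two norms appear because a Gaussian Kullback–Leibler divergence is quadratic in small errors of the precision matrix and linear in large ones.

## 4 Remedy: A Band Plus Exponential Kernels

A band of logarithmic width captures the analytic part of the Matérn spectrum. The singular part needs exponential kernels with a wide range of length-scales.

**Proposition 2.** *Let $C_y$ be as in Assumption 1 and let $b>0$. For large $m$ there is a real even function $\chi$ such that $B=T\{(1+\chi)g\}$ satisfies*

$$\operatorname{ord}(B)\le b^2\gamma r_m,\qquad|\chi|\le\tfrac14,\qquad\int_{-\pi}^{\pi}|\chi|^{2/\gamma}\le m^{-b+o(1)}.$$

*The matrix $B$ is the sum of a band of width $O(\log m)$, a linear combination of exponential kernels, and one exponential kernel multiplied by a polynomial of bounded degree.*

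This construction matches both lower bounds.

**Theorem 3.** *Under Assumptions 1 and 2, let $B$ be the matrix in Proposition 2, with $\gamma=\min(1,1-a)$. If $b>1$, then $\rho_m(B)\to1$ in probability. If $b<1$, then*

$$\frac{\log\log\rho_m(B)}{\log m}\xrightarrow{p}\gamma(1-b).$$

**Theorem 4.** *Under Assumptions 1 and 3, for every $b>2a$ there is a working covariance of order at most $b^2r_m$ for which $\mathrm{pr}(z=z^*\mid y_{1:n})\to1$ in probability. The same conclusion holds for $B=C_y$.*

The critical orders are therefore $\gamma r_m$ for the Gibbs update and $4a^2r_m=(a\log m/\pi)^2$ for the partition. The last assertion of Theorem 4 shows that the hyperprior alone does not cause the collapse in Theorem 2.

The two propositions also settle the approximation of the error law itself.

**Corollary 1.** *Let $C_y$ be as in Assumption 1, and let $r=b^2r_m$. If $0<b<1$, then*

$$\inf_{\operatorname{ord}(B)\le r}\mathrm{KL}\{N(0,C_y)\,\|\,N(0,B)\}=m^{1-b+o(1)}=m\,e^{-\{2\pi+o(1)\}\sqrt r},$$

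*and the total variation distance tends to one for every such $B$. If $b>1$, the infimum tends to zero.*

## 5 Discussion

For the Matérn models considered here, the conclusion of Theorem 2 of Iwashige et al. (2025) can be reached at order proportional to $(\log m)^2$, and at no smaller order.

The results are asymptotic, and we report no simulations. Since $1/(4\pi^2)$ is small, lower-order terms will matter on practical grids, and the thresholds are not tuning rules. The lower bounds concern the order of a covariance and do not restrict other fast methods, such as exact Toeplitz solvers. Theorem 2 uses the hyperprior in Assumption 3, including its mass near $\sigma_y=0$. It makes no claim about fixed hyperparameters or inverse-gamma scale priors. The behaviour exactly at the thresholds, and on irregular grids, remains open.

# Supplementary Materials

Write $C=C_y$ and $p=2\nu+1$, and let $p/2=d+\beta$ with $d$ an integer and $0<\beta<1$. Implied constants never depend on $m$ or $B$, and $m$ is taken large.

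Rescaling the data and all covariances consistently changes none of the statements. After rescaling by a constant times a power of $m$, we have

$$g(\omega)=\sum_{k\in\mathbb Z}\{\epsilon^2+(\omega+2\pi k)^2\}^{-p/2}\asymp(|\omega|+1/m)^{-p},\qquad|\omega|\le\pi,\tag{S1}$$

where $\epsilon$ is a fixed positive multiple of $1/m$. In particular, $\|C^{-1}\|\lesssim1$. Put

$$\tilde B=C^{-1/2}BC^{-1/2},\qquad M=\tilde B^{-1}-I,\qquad\Gamma(f)=C^{-1/2}T(fg)C^{-1/2},$$

and $S=\Gamma(g_\theta/g)=C^{-1/2}C_\theta C^{-1/2}$. Given an integer $N\ge2$ and a real number $\Lambda$, we use the nodes

$$\tau_j=2\pi\sqrt{j/\gamma},\qquad s_j=e^{\tau_j-\Lambda},\qquad j=1,\dots,N.\tag{S2}$$

## S1 Proofs

### Proof of Proposition 1

Take $N=\lfloor b^2\gamma r_m\rfloor+1$, $H=\lceil\log^2m\rceil$ and $\Lambda=\tau_N+\log H$ in (S2). Then $s_N=1/H$, $e^\Lambda=m^{b+o(1)}$ and $s_1=m^{-b+o(1)}$. Let $q>p+2$ be a fixed integer, to be chosen in Step 4.

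*Step 1: test vectors.* With $\zeta=(1-z)/(1+z)$ and $\Phi(w)=w^q(1+w)^{-2q}$, define

$$v_j(z)=\Phi(\zeta/s_j)\,\Pi_j(\zeta)=\sum_{l\ge0}v_{jl}z^l,\qquad\Pi_j(\zeta)=\prod_{k\ne j}\frac{\zeta-s_k}{\zeta+s_k}.$$

These are real rational functions with no poles in $|z|\le1$. At $z=e^{\mathrm i\omega}$ we have $\zeta=-\mathrm i\tan(\omega/2)$, so $|\Pi_j|=1$ and

$$|v_j(e^{\mathrm i\omega})|\le\min(1,2s_j/|\omega|)^q.\tag{S3}$$

For an integer $t\in[m/3,2m/3]$, let $w^\pm_{tj}\in\ell^2(\mathbb Z)$ have entry $v_{jl}$ at site $t\pm(H+l)$, and zeros elsewhere. These sequences have norm at most one. Let $J$ denote restriction to the sites $1,\dots,m$.

*Step 2: removing the boundary.* Let $\mathcal L(f)$ be convolution with $\hat f$ on $\ell^2(\mathbb Z)$. Put $x=\mathcal L(1/g)w^+_{tk}$, and let $x^\circ$ be its part outside $\{1,\dots,m\}$. Then $Jw^+_{tk}=CJx+J\mathcal L(g)x^\circ$. Since $\|\mathcal L(g)\|\lesssim m^p$,

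$$(Jw^-_{tj})^\top C^{-1}Jw^+_{tk}=\langle w^-_{tj},x\rangle+O(m^p\|x^\circ\|).$$

The entries of $x^\circ$ are Fourier coefficients of $v_k(e^{\mathrm i\omega})/g(\omega)$ with indices at least $m/4$ in absolute value. We bound the $q$th derivative of this smooth function.

Around a real $\omega$ with $0<|\omega|\le\pi$, take the complex disc of radius $c\min(|\omega|,s_1/N)$, with $c$ small. On this disc $1/g$ is analytic and bounded, by Lemma S2(a). Also $|z|\le1+O(s_1/N)$, so for each node $s$ the factor

$$\frac{\zeta-s}{\zeta+s}=\frac{(1-s)-(1+s)z}{(1+s)-(1-s)z}$$

has modulus at most $1+O(1/N)$. Hence $\Pi_k$ is bounded. The identities

$$\Phi(\zeta/s)=4^{-q}\Big\{1-\Big(\frac{\zeta-s}{\zeta+s}\Big)^2\Big\}^q=\Big[\frac{s(1-z^2)}{\{(1+s)-(1-s)z\}^2}\Big]^q$$

give $|\Phi(\zeta/s_k)|\lesssim\min(1,|\omega|/s_1)^q$ on the disc. By Cauchy's estimate the $q$th derivative is $O\{(N/s_1)^q\}$. Parseval's identity then gives

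$$\|x^\circ\|\lesssim\{N/(ms_1)\}^q=m^{-q(1-b)+o(1)}.$$

Next, $\langle w^-_{tj},x\rangle=\sum_{l,l'}v_{jl}v_{kl'}\widehat{(1/g)}(2H+l+l')$. Set $\kappa_j=s_j^{\gamma/4-(p+1)/2}\le m^{(p+1)/2}$. Lemma S2(b) yields

$$\kappa_j\kappa_k(Jw^-_{tj})^\top C^{-1}Jw^+_{tk}=-\cos(\pi\nu)\,G_{jk}+O\big(m^{2p+1-q(1-b)+o(1)}\big),\tag{S4}$$

where

$$G_{jk}=\kappa_j\kappa_k\int_\epsilon^{u_0}e^{-2Hu}v_j(e^{-u})v_k(e^{-u})\mu(u)\,du.$$

The remainder from Lemma S2(b) is absorbed because $e^{-2u_0H}$ is smaller than every power of $1/m$.

*Step 3: the smallest eigenvalue of $G$.* Let $(c_j)$ be a unit vector and let $|c_i|\ge N^{-1/2}$ be its largest entry in absolute value. Restrict the integral to those $u$ for which

$$\zeta=\tanh(u/2)\in[s_i,\,s_i(1+N^{-2})].$$

This interval lies in $[2\epsilon,u_0]$ and has length $\asymp s_iN^{-2}$. On it, $e^{-2Hu}\mu(u)\asymp s_i^p$.

The numbers $\log s_j$ are separated by $\gtrsim N^{-1/2}$. Hence each factor of $\Pi_i$ changes by a relative amount $O(N^{-3/2})$ on the interval, and $|\Pi_i(\zeta)|\asymp|\Pi_i(s_i)|$. For $j\ne i$,

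$$\Big|\frac{\Pi_j(\zeta)}{\Pi_i(\zeta)}\Big|=\Big|\frac{\zeta-s_i}{\zeta+s_i}\Big|\,\Big|\frac{\zeta+s_j}{\zeta-s_j}\Big|\lesssim N^{-3/2}.$$

Moreover $\kappa_j\Phi(\zeta/s_j)\lesssim\kappa_i$, because $\Phi(w)\le\min(w,1/w)^q$ for $w>0$, while $\Phi(\zeta/s_i)\asymp1$. So in $\sum_jc_j\kappa_jv_j(e^{-u})$, the terms with $j\ne i$ total only $O(N^{-1/2})$ times the $i$th term. Lemma S3(a) bounds $\Pi_i(s_i)^2$ from below, and we obtain

$$\sum_{j,k}c_jc_kG_{jk}\gtrsim N^{-3}\kappa_i^2s_i^{p+1}(e^\Lambda s_i)^{-\gamma/2}=N^{-3}e^{-\gamma\Lambda/2}.\tag{S5}$$

*Step 4: the rank constraint.* The vector $Jw^-_{tj}$ is supported on sites at most $t$, and $Jw^+_{tk}$ on sites greater than $t$. Since $\operatorname{ord}(B^{-1})<N$, the $N\times N$ matrix with entries $\kappa_j\kappa_k(Jw^-_{tj})^\top B^{-1}Jw^+_{tk}$ has a unit null vector.

Choose $q$ so that the error in (S4) is $O(1/m)$, and recall that $\cos(\pi\nu)\ne0$. Put $f^-_{tj}=C^{-1/2}Jw^-_{tj}$ and $f^+_{tk}=C_\gamma^{-1/2}Jw^+_{tk}$. Applying (S4) and (S5) to the null vector shows that, for every $t$,

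$$\sum_{j,k}\kappa_j\kappa_k\big|f_{tj}^{-\top}(X_1+X_2)f^+_{tk}\big|\gtrsim N^{-3}e^{-\gamma\Lambda/2}.\tag{S6}$$

*Step 5: averaging over cuts.* For $x\in\mathbb R^m$ and a positive even function $f$, the Cauchy–Schwarz inequality and Parseval's identity give

$$(x^\top Jw^\pm_{tj})^2\le x^\top T(f)x\int\frac{|v_j|^2}{2\pi f},\qquad\sum_t(x^\top Jw^\pm_{tj})^2\le x^\top T(f)x\,\sup\frac{|v_j|^2}{f}.$$

Apply these with $f=g$ and $f=g_\gamma$. By (S1), (S3) and $s_1\ge1/m$,

$$\|f^-_{tj}\|^2\lesssim s_j^{p+1},\qquad\Big\|\sum_tf^-_{tj}f_{tj}^{-\top}\Big\|\lesssim s_j^p,$$

$$\|f^+_{tk}\|^2\lesssim(ms_k)^{1-\gamma}s_k^{p+1},\qquad\Big\|\sum_tf^+_{tk}f_{tk}^{+\top}\Big\|\lesssim(ms_k)^{1-\gamma}s_k^p.$$

Use the norm bound for one family and the operator bound for the other, in whichever order is better. This gives

$$\kappa_j^2\kappa_k^2\sum_t(f_{tj}^{-\top}X_1f^+_{tk})^2\lesssim m^{1-\gamma}\frac{\min(s_j,s_k)}{s_j^{1-\gamma/2}s_k^{\gamma/2}}\|X_1\|_{\rm F}^2\le m^{1-\gamma}\|X_1\|_{\rm F}^2.$$

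Expanding $X_2$ in its singular vectors and using both operator bounds gives

$$\kappa_j\kappa_k\sum_t|f_{tj}^{-\top}X_2f^+_{tk}|\lesssim\Big(\frac{m^{1-\gamma}}{s_j^{1-\gamma/2}s_k^{\gamma/2}}\Big)^{1/2}\|X_2\|_1\le(m^{1-\gamma}e^\Lambda)^{1/2}\|X_2\|_1.$$

Summing (S6) over $t$, we conclude that

$$mN^{-5}e^{-\gamma\Lambda/2}\lesssim m^{1-\gamma/2}\|X_1\|_{\rm F}+(m^{1-\gamma}e^\Lambda)^{1/2}\|X_2\|_1.$$

Hence either $\|X_1\|_{\rm F}^2\gtrsim N^{-10}(me^{-\Lambda})^\gamma$ or $\|X_2\|_1\gtrsim N^{-5}(me^{-\Lambda})^{(1+\gamma)/2}$. Since $me^{-\Lambda}=m^{1-b+o(1)}$ and $(1+\gamma)/2\ge\gamma$, the claim follows. ∎

### Proof of Theorem 1

Let $\ell_k(B)=\log\{\phi(y_i\mid\theta_k,B)/\phi(y_i\mid0,B+C_\theta)\}$, so that

$$\rho_m(B)=\frac{\alpha+\sum_kn_{-i,k}e^{\ell_k(C)}}{\alpha+\sum_kn_{-i,k}e^{\ell_k(B)}}.$$

For $k\ne1$, the mean $\theta_k$ is independent of $y_i$, so $Ee^{\ell_k(B)}=1$ for every $B$. In both numerator and denominator, the terms other than $k=1$ therefore sum to $O_p(n)$.

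Diagonalizing $S$ shows that $\ell_1(C)$ has mean $L/2$, where $L=\log\det(I+S)$, and variance $\operatorname{tr}\{S(I+S)^{-1}\}\le L$. By (1), $S\succeq cm^{\gamma-1}I$, so $L\gtrsim m^\gamma$. Chebyshev's inequality and Assumption 2 give

$$\rho_m(B)=\frac{1+\delta_1}{e^{-W}+\delta_2},\qquad W=\ell_1(C)-\ell_1(B),\tag{S7}$$

where $0\le\delta_1,\delta_2\le e^{-cm^\gamma}$ whp.

Let $\pi_B(\theta\mid y)$ be the posterior density of a cluster mean given one curve, under error covariance $B$. By Bayes' formula,

$$W=\log\{\pi_C(\theta_1\mid y_i)/\pi_B(\theta_1\mid y_i)\}.$$

Thus $W$ is the log-likelihood ratio between two centred Gaussian laws of $(\theta_1,y_i)$. The first is the true law. The second has the same marginal for $y_i$ and conditional density $\pi_B$. Lemma S1 therefore applies.

Write $C^{-1/2}\varepsilon_i=\xi$ and $C^{-1/2}\theta_1=S^{1/2}\xi'$, with $(\xi,\xi')$ standard Gaussian. Let $M'=(\tilde B+S)^{-1}-(I+S)^{-1}$. The quadratic part of $2W$ has matrix

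$$Q=\begin{pmatrix}M-M'&-M'S^{1/2}\\-S^{1/2}M'&-S^{1/2}M'S^{1/2}\end{pmatrix}.$$

With $U=C^{-1/2}C_\gamma^{1/2}$,

$$\begin{pmatrix}I&0\end{pmatrix}Q\begin{pmatrix}U\\-S^{-1/2}U\end{pmatrix}=MU=C^{1/2}(B^{-1}-C^{-1})C_\gamma^{1/2}.$$

The outer factors have bounded operator norm, because $g_\gamma\le g$ and $g_\gamma\lesssim g_\theta$. Lemma S1(a) and Proposition 1 give $EW\ge m^{\gamma(1-b)-o(1)}$. By Lemma S1(b), $W$ satisfies a bound of the same form whp. Finally, (S7) gives $\log\rho_m(B)\ge\min(W,cm^\gamma)-\log2$ whp. ∎

### Proof of Theorem 2

Since $0<a<1/2$, (1) and Lemma S5 give

$$\|S\|\lesssim1,\qquad\|S\|_{\rm F}^2\asymp m^{1-2a}.\tag{S8}$$

The lower bound here uses $S\succeq cm^{-a}I$.

Let $p_0$ be the true density of the whitened curves $\tilde y_i=C^{-1/2}y_i$, with the means integrated out. Its covariance is $I+\Psi\otimes S$, where $\Psi_{ij}=1(z_i^*=z_j^*)$. Let $R_z$ be the marginal likelihood of partition $z$ divided by $p_0$. The posterior probability of $z$ is proportional to its prior probability times $R_z$.

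We use the following elementary fact. For centred Gaussians whose covariance eigenvalues lie in a fixed compact subset of $(0,\infty)$, the Kullback–Leibler divergence is at most a constant times the squared Frobenius distance between the covariances.

*The all-singleton partition.* Consider the hyperparameters with

$$D=C,\qquad|\sigma_\theta-1|\le1/m,\qquad\sigma_y\le\{m(1+\|\tilde B\|)\}^{-1}.$$

This set has prior mass at least $m^{-O(1)}$. On it, the assumed covariance is within $2/m$ of the identity in operator norm, so the divergence from $p_0$ is $O(m^{1-2a})$. By Lemma S1(c),

$$R_{\rm singletons}\ge\exp\{-m^{1-2a+o(1)}\}\quad\text{whp}.\tag{S9}$$

*Any other partition.* Suppose $z$ puts curves $i\ne j$ together. The true covariance $\Sigma$ of $(\tilde y_i-\tilde y_j)/\sqrt2$ is $I$ or $I+S$. Thus $Z=(2\Sigma)^{-1/2}(\tilde y_i-\tilde y_j)$ is standard Gaussian under $p_0$. Choose $\sigma_*>0$ so that

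$$I+Q=\sigma_*^{-1}\Sigma^{1/2}\tilde B^{-1}\Sigma^{1/2}$$

has determinant one.

Under the assumed model, given any hyperparameters, $Z$ is centred Gaussian with covariance proportional to $(I+Q)^{-1}$. Integrating out the radius shows that $Z/\|Z\|$ has density $(1+Z^\top QZ/\|Z\|^2)^{-m/2}$ relative to the uniform law. This density does not involve the hyperparameters, so it is the conditional expectation of $R_z$ given $Z/\|Z\|$ under $p_0$. By Markov's inequality,

$$R_z\le m\,(1+Z^\top QZ/\|Z\|^2)^{-m/2}\quad\text{whp}.\tag{S10}$$

As $\det(I+Q)=1$, Lemma S1 applies with $W=Z^\top QZ/2$. We have

$$C^{1/2}\{(\sigma_*B)^{-1}-C^{-1}\}C^{1/2}=\Sigma^{-1/2}Q\Sigma^{-1/2}+(\Sigma^{-1}-I),$$

with $\|\Sigma^{-1/2}\|\le1$ and $\|\Sigma^{-1}-I\|_{\rm F}\le\|S\|_{\rm F}$. Lemma S1(a) and Proposition 1, applied to $\sigma_*B$ with $\gamma=1$, give

$$EW+m^{1-2a}\ge m^{1-b-o(1)}.$$

Since $b<2a$, Lemma S1(b) yields $Z^\top QZ\ge m^{1-b-o(1)}$ whp. Also $\|Z\|^2\le2m$ whp, so (S10) gives $R_z\le\exp\{-m^{1-b-o(1)}\}$ whp. This is negligible compared with (S9), and there are finitely many partitions. ∎

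### Proof of Proposition 2

Let $Y=2\cosh\epsilon-2\cos\omega$. Then $\sqrt Y\asymp|\omega|+1/m$ and $\sqrt Y\in[\epsilon,3]$. By Lemma S2(c), $Y^dg=F(Y)+A$. Since $Y^dg\asymp Y^{-\beta}\gtrsim1$ and $A$ is bounded, we have $F(Y)\lesssim Y^dg$.

Take $N=\lfloor b^2\gamma r_m-(\log m)^{3/2}\rfloor$ and $\Lambda=\tau_N-\log(3N)$ in (S2). Then $s_N/N=3$ and $e^\Lambda=m^{b+o(1)}$. Fix a small $\delta>0$. Add $O(\log m)$ further distinct nodes so that every $s\in[\epsilon,3]$ has a node $s'$ with $|s-s'|/(s+s')\le\delta$.

Let $\tilde F$ be the approximation in Lemma S4 based on all these nodes. Let $\tilde A$ be the Fourier series of $A$ truncated at lag $\lceil b\log m/u_0\rceil$. Define $\chi$ by

$$(1+\chi)g=\{\tilde F(Y)+\tilde A\}/Y^d.$$

Lemmas S3(b) and S4 give

$$|\chi|\lesssim\min\big\{\delta^2,\;N^{O(1)}(e^\Lambda\sqrt Y)^{-\gamma/2}\big\}+m^{-b},$$

with a constant independent of $\delta$. For small $\delta$, this implies $|\chi|\le1/4$, so $B$ is positive definite. The integral bound follows from $\int Y^{-1/2}d\omega\lesssim\log m$.

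It remains to bound the order. The even trigonometric polynomial $\tilde A$ is a polynomial in $Y$. Partial fractions in $Y$ split $(1+\chi)g$ into three parts:

- A polynomial of degree $O(\log m)$, which gives a band of that width.
- At most $N+O(\log m)$ multiples of $1/(Y+t)$ with $t>0$. Each has Fourier coefficients proportional to some $e^{-u|h|}$, and so has order one.
- A combination of $Y^{-1},\dots,Y^{-d}$. Its coefficients are $e^{-\epsilon|h|}$ times a polynomial in $|h|$ of degree below $d$, so its order is at most $d$.

Thus $\operatorname{ord}(B)\le N+O(\log m)\le b^2\gamma r_m$. ∎

### Proof of Theorem 3

Let $\Delta=\tilde B-I=\Gamma(\chi)$. Then $\|\Delta\|\le1/4$, $\|M\|\le1/3$ and $M^2\preceq2\Delta^2$. Lemma S5 gives

$$\operatorname{tr}|\Delta|^{2/\gamma}\le m^{1-b+o(1)}.\tag{S11}$$

In whitened coordinates, the posteriors $\pi_C$ and $\pi_B$ have precision matrices $\Omega=I+S^{-1}$ and $\Omega+M$. Their means differ by $(\Omega+M)^{-1}M(I+S)^{-1}\tilde y_i$, where $\tilde y_i\sim N(0,I+S)$. With $\Xi=\Omega^{-1/2}M\Omega^{-1/2}$, the variable $W$ in (S7) therefore satisfies

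$$2EW=\operatorname{tr}\Xi-\log\det(I+\Xi)+\operatorname{tr}\{(\Omega+M)^{-1}M(I+S)^{-1}M\}.$$

Since $\Omega\succeq I$ and $\|\Xi\|\le1/3$, the first two terms total at most $\|\Xi\|_{\rm F}^2\le\operatorname{tr}(\Omega^{-1}M^2)$. The last term is at most $2\operatorname{tr}(\Omega^{-1}M^2)$. Hence $EW\lesssim\operatorname{tr}(\Omega^{-1}\Delta^2)$.

If $\gamma=1$, use $\Omega^{-1}\preceq I$ and (S11). If $\gamma<1$, use $\Omega^{-1}\preceq S$ and Hölder's inequality for Schatten norms:

$$\operatorname{tr}(S\Delta^2)\le\big(\operatorname{tr}S^{1/(1-\gamma)}\big)^{1-\gamma}\big(\operatorname{tr}|\Delta|^{2/\gamma}\big)^\gamma.$$

The first trace on the right is $O(\log m)$ by (1) and Lemma S5. In both cases $EW\le m^{\gamma(1-b)+o(1)}$.

For $b>1$, Pinsker's inequality gives $E|e^{-W}-1|\le(2EW)^{1/2}\to0$, and (S7) gives $\rho_m(B)\to1$ in probability. For $b<1$, (S7) and $E|W|\le EW+2$ give $\log\rho_m(B)\le m^{\gamma(1-b)+o(1)}$ whp. Theorem 1 supplies the matching lower bound. ∎

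### Proof of Theorem 4

We may assume $2a<b<1$. Take $B$ from Proposition 2 with $\gamma=1$, or take $B=C$. In either case $\|\tilde B-I\|\le1/4$ and $\|\tilde B-I\|_{\rm F}^2\le m^{1-b+o(1)}$. We keep the notation from the proof of Theorem 2.

For $z=z^*$, restrict to $D=C_\theta$ and to scales within $1/m$ of one. The divergence from $p_0$ is then at most $m^{1-b+o(1)}$. Lemma S1(c) gives $R_{z^*}\ge\exp\{-m^{1-b+o(1)}\}$ whp.

Now let $z\ne z^*$. There are two cases:

- If $z$ separates two curves $i,j$ of one true cluster, put $w_1=\tilde y_i$ and $w_2=\tilde y_j$.
- Otherwise some block of $z$ contains two true clusters. Choose $i\ne j$ in one and $k$ in the other, and put $w_1=\tilde y_i-\tilde y_k$ and $w_2=\tilde y_j$.

In both cases the true cross-covariance of $w_1$ and $w_2$ is $S$. Let $V=\|S\|_{\rm F}^2$. Under $p_0$, the variable $w_1^\top Sw_2$ has mean $V$ and variance $O(V)$, and $E\|Sw_2\|^2\lesssim V$. Hence the event

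$$\mathcal E=\{w_1^\top Sw_2\ge V/2,\ \|Sw_2\|^2\le V\log m\}$$

holds whp.

Under the assumed model with partition $z$ and any hyperparameters, $w_1$ and $w_2$ are independent centred Gaussians, and the covariance of $w_1$ is bounded in norm. Conditioning on $w_2$ shows that $\mathcal E$ has probability at most $e^{-cV/\log m}$. Averaging over the hyperparameters gives $E(R_z1_{\mathcal E})\le e^{-cV/\log m}$ under $p_0$. By (S8) and Markov's inequality, $R_z\le\exp\{-m^{1-2a-o(1)}\}$ whp. As $b>2a$, we get $R_z/R_{z^*}\to0$ in probability. ∎

### Proof of Corollary 1

Apply Lemma S1 with $Q=M$, so that $EW$ is the divergence in question. Part (a) and Proposition 1 with $\gamma=1$ give the lower bound. Part (b) gives $W\to\infty$ in probability, so the total variation distance $1-E\min(1,e^{-W})$ tends to one. For the matrix in Proposition 2 with $\gamma=1$, the divergence is $O(\operatorname{tr}\Delta^2)$. By (S11), this is at most $m^{1-b+o(1)}$ for every $b>0$. ∎

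## S2 Technical Lemmas

**Lemma S1.** *Let $Z$ be standard Gaussian and let $I+Q$ be positive definite. Let $W=\{Z^\top QZ-\log\det(I+Q)\}/2$ be the log-likelihood ratio of $N(0,I)$ to $N\{0,(I+Q)^{-1}\}$.*

*(a) We can write $Q=Q_1+Q_2$ with $\|Q_1\|_{\rm F}^2+\|Q_2\|_1\le8EW$.*

*(b) We have $E|W|\le EW+2$. If $EW\ge\log^2m$, then $W\ge EW/\log m$ whp.*

*(c) Let $p_0$ and $p_h$ be centred Gaussian densities with $\mathrm{KL}(p_0\|p_h)\le k$ for $h\in\mathcal U$, and let $\pi$ be a prior on $h$. Then $\int(p_h/p_0)\,d\pi\ge\pi(\mathcal U)e^{-(k+2)\log m}$ whp under $p_0$.*

*Proof.* We have $2EW=\sum\{\lambda-\log(1+\lambda)\}$, summed over the eigenvalues of $Q$. Each term is at least $\min(\lambda^2,|\lambda|)/4$. Splitting the spectrum at $\lambda=1$ proves (a).

Since $Ee^{-W}=1$, we have $\mathrm{pr}(W\le-u)\le e^{-u}$, which gives the bound on $E|W|$. Carbery and Wright (2001, Theorem 8) show that every nonzero polynomial $W$ of degree at most two in a Gaussian vector satisfies

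$$\mathrm{pr}\{|W|\le t(EW^2)^{1/2}\}\le c\sqrt t,\qquad t>0,$$

with $c$ absolute. Hence $\mathrm{pr}(W<EW/\log m)\le c(\log m)^{-1/2}+e^{-EW/\log m}$, which proves (b).

For (c), apply Jensen's inequality to $\pi$ conditioned on $\mathcal U$. Then use $E|\log(p_0/p_h)|\le k+2$ and Markov's inequality. ∎

**Lemma S2.** *There is a constant $u_0\in(0,1)$ such that the following hold uniformly for large $m$.*

*(a) The function $1/g$ extends to a bounded analytic function on the strip $|\operatorname{Im}\omega|\le u_0$ with the slits $2\pi k\pm\mathrm i[\epsilon,u_0]$ removed.*

*(b) There is a function $\mu(u)\asymp(u^2-\epsilon^2)^{p/2}$ such that, for $h\ge0$,*

$$\widehat{(1/g)}(h)=-\cos(\pi\nu)\int_\epsilon^{u_0}e^{-hu}\mu(u)\,du+O(e^{-u_0h}).$$

*(c) Let $Y=2\cosh\epsilon-2\cos\omega$ and $t(u)=2\cosh u-2\cosh\epsilon$. Then $Y^dg=F(Y)+A$, where $A$ is real and even, $|\hat A(h)|\lesssim e^{-u_0|h|}$, and*

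$$F(Y)=\frac{\sin\pi\beta}{\pi}\int_\epsilon^{u_0}\frac{2\sinh u}{Y+t(u)}\,\frac{t(u)^d}{(u^2-\epsilon^2)^{p/2}}\,du.$$

*Proof.* Write $g=1/V+R$, where $V=(\epsilon^2+\omega^2)^{p/2}$ is the principal branch and $R$ collects the terms $k\ne0$ in (S1). On $|\operatorname{Re}\omega|\le4$, $|\operatorname{Im}\omega|\le1$, the function $R$ is analytic and uniformly bounded. It is real on the imaginary axis.

In a small fixed disc around zero, $|VR|\le1/2$, so $1/g=V/(1+VR)$ is bounded and analytic off the slits. Near the rest of $[-\pi,\pi]$, the function $g$ has a uniformly bounded derivative, and $g\gtrsim1$ on the real line. Taking $u_0$ small proves (a).

Let $f$ be $1/g$ or $Y^dg$. Move the contour defining $\hat f(h)$ up to $\operatorname{Im}\omega=u_0$, passing around the slit. The vertical sides cancel by periodicity, and $f$ is uniformly bounded on the top side. The singularity at $\mathrm i\epsilon$ has order at most $\beta<1$, so a shrinking circle around it contributes nothing. The values on the two sides of the slit are conjugate. Therefore

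$$\hat f(h)=-\frac1\pi\int_\epsilon^{u_0}e^{-hu}\operatorname{Im}f(0^++\mathrm iu)\,du+O(e^{-u_0h}).$$

On the right side of the slit, $V=(u^2-\epsilon^2)^{p/2}e^{\mathrm i\pi p/2}$ and $Y=-t(u)$. Part (b) follows from $\operatorname{Im}(1/g)=\operatorname{Im}V/|1+VR|^2$ and $\sin(\pi p/2)=\cos(\pi\nu)$.

For (c), we have $-\operatorname{Im}(Y^dg)=\sin(\pi\beta)\,t(u)^d(u^2-\epsilon^2)^{-p/2}$. The function $2\sinh u/\{Y+t(u)\}$ has Fourier coefficients $e^{-u|h|}$, and the claim follows. ∎

**Lemma S3.** *The nodes (S2) satisfy*

$$\text{(a)}\quad\prod_{k\ne j}\Big|\frac{s_j-s_k}{s_j+s_k}\Big|\gtrsim(e^\Lambda s_j)^{-\gamma/4}\qquad(1\le j\le N),$$

$$\text{(b)}\quad\prod_k\Big|\frac{s-s_k}{s+s_k}\Big|\le N^{O(1)}(e^\Lambda s)^{-\gamma/4}\qquad(0<s\le s_N/N).$$

*Proof.* Let $\psi(x)=\log\coth(|x|/2)$. It decreases in $|x|$, decays exponentially, and satisfies $\int_{\mathbb R}\psi=\pi^2/2$. With $\tau=\Lambda+\log s$, the $k$th factor is $e^{-\psi(\tau-\tau_k)}$. Extend $\tau_x=2\pi\sqrt{x/\gamma}$ to real $x\ge0$. For $\tau\ge0$,

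$$\int_0^\infty\psi(\tau-\tau_x)\,dx=\frac{\gamma}{2\pi^2}\int_0^\infty\psi(\tau-t)\,t\,dt=\frac{\gamma\tau}{4}+O(1).\tag{S12}$$

For (a), take $\tau=\tau_j$. Bound the $k$th term by the integral over $[k,k+1]$ if $k<j$, and over $[k-1,k]$ if $k>j$. The sum over $k\ne j$ is then at most (S12).

Part (b) is trivial for $\tau<0$. Otherwise let $\tau_j\le\tau<\tau_{j+1}$, with $0\le j<N$. The reverse comparison shows that $\sum_k\psi(\tau-\tau_k)$ is at least the integral over $[0,N]\setminus[j,j+1]$. The integral over $[j,j+1]$ is $O(\log N)$, because $\psi(x)\le\log(1+2/|x|)$ and $d\tau_x/dx\gtrsim N^{-1/2}$ there. The integral over $[N,\infty)$ is $O(1)$, because $\tau\le\tau_N-\log N$. Now use (S12). ∎

**Lemma S4.** *Let $F(Y)=\int(Y+t)^{-1}d\varrho(t)$, where $\varrho$ is a finite nonzero measure with a density on a bounded subinterval of $[0,\infty)$. Given distinct $s_1,\dots,s_N>0$, there is a function $\tilde F(Y)=\sum_{j\le N}c_j/(Y+t_j)$, with $c_j\ge0$ and $t_j>0$, such that*

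$$0\le F(Y)-\tilde F(Y)\le4F(Y)\prod_{j=1}^N\Big(\frac{\sqrt Y-s_j}{\sqrt Y+s_j}\Big)^2,\qquad Y>0.$$

*Proof.* Let $\mathcal V\subset L^2(\varrho)$ be the span of the functions $1/(t+s_j^2)$. Choose an orthonormal basis $e_j$ of $\mathcal V$ that diagonalizes the form $\int tv^2d\varrho$, with eigenvalues $t_j$. Put $c_j=(\int e_j\,d\varrho)^2$. Then $\tilde F(Y)=\max_{v\in\mathcal V}\int\{2v-(t+Y)v^2\}\,d\varrho$, so

$$F(Y)-\tilde F(Y)=\min_{v\in\mathcal V}\int\frac{\{1-(t+Y)v(t)\}^2}{t+Y}\,d\varrho(t).$$

Let $P(w)=\prod_j(w-s_j)/(w+s_j)$. The function $U=\{P(w)+P(-w)\}/2$ is even in $w$. As a function of $t=-w^2$, it is a polynomial of degree at most $N$ divided by $\prod_j(t+s_j^2)$. For $t\ge0$, the number $w$ is imaginary, so $|U(t)|\le1$.

Suppose $Y$ is none of the $s_j^2$. Since $P(-w)=1/P(w)$, we have $|U(-Y)|\ge1/\{2|P(\sqrt Y)|\}$. The function

$$v(t)=\frac{1-U(t)/U(-Y)}{t+Y}$$

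belongs to $\mathcal V$, and substituting it proves the bound. The remaining values of $Y$ follow by continuity. ∎

**Lemma S5.** *For every bounded real even function $f$ and every $k\ge1$,*

$$\operatorname{tr}|\Gamma(f)|^k\lesssim m\int_{-\pi}^\pi|f|^k.$$

*Proof.* For $x\in\mathbb C^m$, put $P_x(\omega)=\sum_j(C^{-1/2}x)_je^{\mathrm ij\omega}$. Then $x^*\Gamma(f)x=(2\pi)^{-1}\int f|P_x|^2g$. Apply Jensen's inequality to each vector $x_j$ of an orthonormal eigenbasis of $\Gamma(f)$:

$$\operatorname{tr}|\Gamma(f)|^k\le\frac1{2\pi}\int|f|^k\,g\sum_j|P_{x_j}|^2.$$

The sum equals $\sup_{\|x\|=1}|P_x(\omega)|^2$, so it suffices to bound this by a constant times $m/g(\omega)$.

Let $\vartheta$ be smooth, compactly supported and equal to one on $[-1,1]$. Put $K(\omega)=\sum_l\vartheta(l/m)e^{\mathrm il\omega}$. Convolution with $K/(2\pi)$ reproduces $P_x$, and Poisson summation gives $|K(\omega)|\lesssim m(1+m|\omega|)^{-p-1}$ on $[-\pi,\pi]$. By (S1), $g(\omega)/g(\omega-u)\lesssim(1+m|u|)^p$ for $|u|\le\pi$. For $\|x\|=1$, the Cauchy–Schwarz inequality now gives

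$$|P_x(\omega)|^2\lesssim\int_{-\pi}^{\pi}\frac{|K(u)|^2}{g(\omega-u)}\,du\lesssim\frac{m}{g(\omega)}.\qquad∎$$
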